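# Memorization in a Constant Number of Gradient Steps using the Eigenvalue Clusters of the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** One step of gradient descent (GD) is known to memorize random data with a neural network (NN) of nearly minimal size, under a condition on the activation that excludes ReLU. We treat the ReLU case, for $n=d^\kappa$ randomly labelled points in dimension $d$. One step does no better than chance, whatever the width and the learning rate. However, a number of steps independent of $d$ suffices if the learning rates are matched to the eigenvalues of the "neural tangent kernel". In the kernel regime we determine this number exactly, for every $\kappa>1$ that is not an even integer. It equals $3$ for $\kappa<2$ and grows like $e^{(2+o(1))\sqrt\kappa}$. For $\kappa<2$, the same three steps reach any fixed training loss from an initialization of standard scale, with only $O(n)$ weights.

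## I. Introduction

A basic test of a training method is whether it can fit $n$ random labels with about $n$ weights. Daniely [2] showed that a *single* GD step on an NN with $m$ hidden neurons memorizes $\Omega(md/\log^4 d)$ Gaussian points of $\mathbb R^d$. His proof requires the derivative of the activation to have Gaussian mean zero, as for the absolute value. The case of ReLU was left open.

More formally, we take $n=\lceil d^\kappa\rceil$ points with random labels and a ReLU network with $md$ barely larger than $n$. We ask whether one GD step fits the labels and, if not, how many are needed. The difficulty is that the Neural Tangent Kernel (NTK) matrix has condition number of order $n/d$. A constant stable learning rate therefore needs at least of order $n/d$ steps.

We start from an idea that Martin Xavier, Chamoin, Jerray and Fribourg [1] used for early stopping. A step of rate close to $1/\lambda$ removes the error along the NTK eigenvector of eigenvalue $\lambda$, and the error vector bounds the displacement of each neuron. They suggest informally that one could go through the spectrum in this way in $n$ steps. We show that on random data a bounded number of steps removes a whole *cluster* of eigenvalues. The results are as follows.

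- In the kernel regime, with $md\gg n\log^2n$, an explicit schedule of $T(\kappa)$ steps fits every label (Theorem 1). No shorter schedule makes the training loss vanish (Theorem 2).
- One step is no better than chance, inside or outside the kernel regime (Theorem 3).
- For $1<\kappa<2$, three steps make the loss vanish from an initialization of standard scale as soon as $md/n\to\infty$ (Theorem 4).

### Comparison with related work

The classical convergence proofs for ReLU networks [4], [5] require polynomially more weights than samples. A nearly minimal size is reached in [3], [6], [7], through linearization and up to logarithmic factors. These works do not give a number of iterations independent of $n$. The small networks of [8] are not obtained by GD. In contrast, our number of steps is bounded, and Theorem 4 needs neither a logarithmic factor nor a rescaling in the sense of [9]. Analyses of one or two large steps such as [10] concern feature learning, not memorization.

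Placing the roots of a residual polynomial on eigenvalue clusters is classical [11]. It underlies the large-step schedules of [12], [13], whose step counts grow with the logarithms of the ratios between clusters. We remove these logarithms by using the fact that the NTK cluster at $\Lambda$ has width about $\sqrt\Lambda$, and we prove a matching lower bound.

The splitting of a kernel matrix into a low-degree part and a multiple of the identity comes from [14]. The relative comparison of the finite-width and infinite-width NTK comes from [6]. Our lower bounds adapt the semicircle law of Bai and Yin [15] and the antichain argument of Erdős [16].

## II. Preliminaries

### Notation

We fix $\kappa>1$, not an even integer, set $n=\lceil d^\kappa\rceil$, and let $d\to\infty$. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $\kappa$ unless stated otherwise. "W.h.p." means with probability tending to $1$, and $o_P$ refers to convergence in probability. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $z_+=\max(z,0)$. Let
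$$\alpha=\frac nd,\qquad \rho=\frac{n}{md},\qquad \delta=\sqrt{\rho\log n}.$$

### A. Gradient descent and training error

The inputs $x_1,\dots,x_n$ are uniform on the unit sphere of $\mathbb R^d$ and the labels $y_i$ are uniform in $\{-1,1\}$, all independent. The matrix $X$ has rows $x_i^\top$, and $G=XX^\top$. The NN is
$$f(W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,(w_r^\top x)_+ .$$
We use the usual paired initialization, which makes the initial output zero. For $r\le m/2$, the $w_r(0)$ are independent $\mathcal N(0,B^2I_d)$ vectors, $w_{r+m/2}(0)=w_r(0)$, and $a_r=-a_{r+m/2}=1$. The standard scale is $B=1$.

The error vector is $v_t=(f(W(t),x_i)-y_i)_{i\le n}$, so $v_0=-y$. The training loss is $\|v_t\|^2/n$. Let $S_r(t)$ be the diagonal matrix of the gates $\mathbb I\{w_r(t)^\top x_i>0\}$, and $S_r=S_r(0)$. GD on $\frac12\|v\|^2$ with learning rates $\eta_1,\eta_2,\dots$ is
$$w_r(t+1)=w_r(t)-\frac{\eta_{t+1}a_r}{\sqrt m}X^\top S_r(t)v_t.\tag{1}$$
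The NTK matrix and the residual polynomial are
$$H=\frac1m\sum_r S_rGS_r,\qquad p_t(\lambda)=\prod_{s\le t}(1-\eta_s\lambda).$$

**Proposition 1.** *Given $A,T\ge1$, there is $C_0=C_0(A,T,\kappa)$ such that the following holds w.h.p. if*
$$B\sqrt m\ge d^{C_0}.\tag{2}$$
*For all schedules with $|\eta_s|\le d^A$ and all $t\le T$, we have $\|v_t+p_t(H)y\|\le1/d$.*

*Proof.* This is the standard linearization argument [4], [9]. Integrating along a step gives $v_{t+1}=(I-\eta_{t+1}H_t)v_t$, where $H_t=\frac1m\sum_r\bar S_r(t)GS_r(t)$ and $\bar S_r(t)$ averages the gates over the step. Since $\|H_t\|\le n$, the errors are polynomially bounded in $d$.

As in [1], a step moves each neuron by at most $|\eta_{t+1}|\,\|v_t\|_1/\sqrt m$. The total displacement is thus at most $R=d^{C_1}/\sqrt m$, with $C_1=C_1(A,T,\kappa)$. A gate can change only if $|w_r(0)^\top x_i|\le R$, an event of probability at most $R/B$. By Markov's inequality, w.h.p. the fraction of such neurons is at most $dnR/B$ for every $i$. Hence $\|H_t-H\|\le 2dn^2R/B$. Telescoping the product of the matrices $I-\eta_{t+1}H_t$ gives the claim for $C_0$ large. ∎

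We call (2) the *kernel regime*. It is reached either with a large scale $B$ at any width, or with $B=1$ at a large polynomial width.

### B. The kernel and its harmonics

The mean of $H$ over the initialization is $H^\infty=(K(G_{ik}))_{i,k}$, where
$$K(t)=\frac t4+\frac{t\arcsin t}{2\pi}=\frac t4+\sum_{j=2,4,\dots}c_jt^j,\qquad c_j>0,\quad \sum_jc_j=\frac14 .$$
Let $Y_j(x)\in\mathbb R^{N_j}$ list an orthonormal basis of the spherical harmonics of degree $j$. For fixed $j$ we have $N_j\asymp d^j$. Also $Y_j(x)^\top Y_j(x')=N_jQ_j(x^\top x')$, where $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$. Write $K=\sum_j\mu_jN_jQ_j$. Then $\mu_j\ge0$, $\mu_j=0$ for odd $j\ge3$, and
$$\mu_0\sim\frac1{2\pi d},\qquad \mu_1=\frac1{4d},\qquad \mu_jN_j=c_j+O(1/d)\quad(j\ge2\text{ even and fixed}).\tag{3}$$
These facts are checked in Section VI. We set
$$\mathcal J=\{1,2,4,6,\dots\}\cap[1,\kappa),\qquad \Lambda_j=n\mu_j,\qquad \gamma=\sum_{j>\kappa,\ j\text{ even}}c_j>0 .$$
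Thus $\Lambda_j\asymp n/N_j\asymp d^{\kappa-j}$ for $j\in\mathcal J$, and $\Lambda_0/\Lambda_1\to2/\pi$.

### C. Sketch of the method

Almost all eigenvalues of $H$ are close to $\gamma$, so one step of rate $1/\gamma$ removes almost all of $y$. But this step multiplies the error on the cluster at $\Lambda_j$ by about $\Lambda_j$. A step of rate $1/\Lambda_j$ divides that error by about $\sqrt{\Lambda_j}$, and in turn amplifies the error on the larger clusters. All these factors are powers of $d$, so a bounded number of steps balances them.

## III. Number of GD Steps Needed for Memorization

Let $\lambda_i,u_i$ be the eigenvalues and orthonormal eigenvectors of $H$. Until the subsection on standard initialization, we assume
$$\frac{md}{n\log^2n}\to\infty.\tag{4}$$

**Proposition 2** (The clusters are narrow). *There are $c,C>0$ such that w.h.p.:*

1. *For each $j\in\{0\}\cup\mathcal J$, exactly $N_j$ eigenvalues of $H$ lie within $C\sqrt{\Lambda_j\log n}$ of $\Lambda_j$. We call them cluster $j$.*
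2. *All other eigenvalues, called the bulk, lie within $C(\delta+d^{-c})$ of $\gamma$.*
3. *The single eigenvalue $\lambda_*$ of cluster $0$ has a unit eigenvector $u_*$ with $\|u_*\|_\infty^2\le C\log n/n$.*

*Items 1 and 2 also hold for $H^\infty$, with $\delta$ replaced by $0$.*

*Proof.* See Appendix (Section VI). ∎

**Definition 1.** For $j\in\mathcal J$, in decreasing order, let
$$\tau_j=2+\Big\lfloor\frac{2}{\kappa-j}\sum_{l\in\mathcal J,\ l>j}(l-j)\,\tau_l\Big\rfloor,\tag{5}$$
and let
$$T(\kappa)=1+\mathbb I\{\kappa>2\}+\sum_{j\in\mathcal J}\tau_j .$$
The *cluster schedule* has $\tau_j$ steps of rate $1/\Lambda_j$ for each $j\in\mathcal J$, one step of rate $1/\lambda_*$ if $\kappa>2$, and one step of rate $1/\gamma$. The rates are used in increasing order.

Note that $\tau_j$ is the least integer for which
$$E_j:=(\kappa-j)(1-\tau_j)+2\sum_{l\in\mathcal J,\ l>j}(l-j)\tau_l<0.\tag{6}$$

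**Theorem 1** (Upper bound). *Assume (4), and (2) with $A=1$ and $T=T(\kappa)$. After the $T(\kappa)$ steps of the cluster schedule,*
$$\max_{i\le n}|f(W,x_i)-y_i|\to0\quad\text{in probability.}$$

*Proof.* Let $p$ be the residual polynomial. Fix $X$ and $W(0)$ satisfying Proposition 2, and let $\lambda$ be in cluster $j\in\mathcal J$. The factors of $p(\lambda)$ are bounded as follows:

- the root $\gamma$ gives $O(\Lambda_j)$;
- each root $\Lambda_l$ with $l>j$ gives $O(d^{l-j})$;
- each root $\Lambda_j$ gives $O(\sqrt{\log n/\Lambda_j})$;
- every other root gives $O(1)$.

Hence $p(\lambda)^2/\lambda\lesssim(\log n)^{\tau_j}d^{E_j}$, which is polynomially small by (6). In the bulk, $p(\lambda)^2/\lambda\lesssim\delta^2+d^{-2c}$. If $\kappa>2$, then $p(\lambda_*)=0$. If $\kappa<2$, then $p(\lambda_*)^2\|u_*\|_\infty^2\lesssim n\log n/d^2$.

Since $\sum_i\lambda_iu_i(k)^2=H_{kk}\le1$, there is $c'>0$ such that, for every $k$,
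$$\|p(H)e_k\|^2=\sum_ip(\lambda_i)^2u_i(k)^2\lesssim\delta^2+d^{-c'}.$$
The labels are independent of $p(H)$. Hoeffding's inequality and a union bound therefore give $\|p(H)y\|_\infty^2\lesssim(\delta^2+d^{-c'})\log n$ w.h.p. This tends to $0$ by (4), and Proposition 1 concludes. ∎

For the converse, we need to know that a few roots cannot cover a cluster.

**Proposition 3** (The clusters are spread out). *There is $\theta>0$ such that the following holds w.h.p. For every $j\in\mathcal J$ and every set $\Xi$ of at most $T(\kappa)$ real numbers,*
$$\sum\big\{(u_i^\top y)^2:\ \lambda_i\text{ in cluster }j,\ \operatorname{dist}(\lambda_i,\Xi)\ge\theta\sqrt{\Lambda_j}\big\}\ge\theta N_j .$$

*Proof.* See Appendix (Section VII). ∎

**Theorem 2** (Lower bound). *Assume (4). There is $c>0$ such that w.h.p.*
$$\|p(H)y\|^2\ge cn\quad\text{for every polynomial }p\text{ with }p(0)=1,\ \deg p<T(\kappa).$$
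*Consequently, for any fixed $A$ and under (2), w.h.p. every run of fewer than $T(\kappa)$ GD steps with $|\eta_s|\le d^A$ has training loss at least $c/2$. The rates may depend on all the data.*

*Proof.* W.h.p. the conclusions of Propositions 2 and 3 hold, together with two further facts. First, the projection of $y$ on the bulk has squared norm at least $n/2$, because the rest has mean $o(n)$. Second, $|u_*^\top y|\ge1/\log d$, by the Berry–Esseen theorem and item 3 of Proposition 2.

Suppose that no $c$ works on these events. Then, along some sequence $d\to\infty$, there are such outcomes and polynomials with $\|p(H)y\|^2=o(n)$. Write $p(\lambda)=\prod_s(1-\lambda/z_s)$ with complex roots. Pass to a subsequence on which the degree is constant and all $z_s$ and $z_s/\Lambda_j$ converge in $\mathbb C\cup\{\infty\}$.

Say that $z_s$ is *attached* to the bulk if $z_s\to\gamma$, and to cluster $j$ if $z_s/\Lambda_j\to1$. A root has at most one attachment. Its factor is bounded away from zero on each part of the spectrum to which it is not attached. In particular, some root is attached to the bulk.

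Let $\tau'_j$ be the number of roots attached to cluster $j\in\mathcal J$. Apply Proposition 3 to their real parts. On the eigenvalues retained there, each of these roots gives a factor of modulus $\gtrsim\Lambda_j^{-1/2}$. The bulk root gives $\asymp\Lambda_j$, and each root attached to a cluster $l>j$ gives $\asymp d^{l-j}$. Therefore
$$\frac{\|p(H)y\|^2}{n}\gtrsim\frac{N_j}{n}\,\Lambda_j^{2-\tau_j'}\prod_{l>j}d^{2(l-j)\tau_l'}\asymp d^{(\kappa-j)(1-\tau'_j)+2\sum_{l>j}(l-j)\tau'_l}.$$
The exponent must be negative. By (6) and downward induction, $\tau_j'\ge\tau_j$ for all $j\in\mathcal J$.

Finally, let $\kappa>2$. If no root were attached to cluster $0$, we would have
$$\frac{\|p(H)y\|^2}{n}\gtrsim\frac{\Lambda_0^2}{n\log^2d}\asymp\frac{d^{\kappa-2}}{\log^2d}\to\infty.$$
So $p$ has at least $T(\kappa)$ roots, a contradiction. The statement about the NN follows from Proposition 1. ∎

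*Remark 1.* On the linearized network, any method that moves within the span of its past gradients has error $-p(H)y$ after $t$ steps, with $p(0)=1$ and $\deg p\le t$. Hence momentum and conjugate gradients cannot save a single step over the cluster schedule.

*Remark 2.* Only the rate $1/\lambda_*$ depends on the data. It can be replaced by $\tau_1$ steps of rate $1/\Lambda_0$, since the estimate for cluster $1$ then applies to cluster $0$ too.

**Example 1.** For $1<\kappa<2$ we have $\mathcal J=\{1\}$ and $\gamma=1/4$, so the schedule is
$$\eta_1=\eta_2=\frac{4d}{n},\qquad\eta_3=4.\tag{7}$$
For $2<\kappa<4$ we have $\tau_2=2$ and $\tau_1=2+\lfloor4/(\kappa-1)\rfloor$. Table I shows that more data can require fewer steps, because the clusters become relatively narrower.

| $\kappa$ | $(1,2)$ | $(2,7/3]$ | $(7/3,3]$ | $(3,4)$ | $\kappa\to\infty$ |
|---|---|---|---|---|---|
| $T(\kappa)$ | 3 | 9 | 8 | 7 | $e^{(2+o(1))\sqrt\kappa}$ |

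*Table I. Number of GD steps. The last column is derived in Section V.*

### Standard initialization

We now drop assumptions (2) and (4). We first show that the one-step phenomenon of [2] fails for our ReLU networks, however large the step.

**Theorem 3** (One step fails). *Let $m$ and $B$ be arbitrary, and let $\eta_1>0$ be any function of $X$ and $W(0)$. With an absolute constant $C$, for every $k$,*
$$\mathbb P\big(y_kf(W(1),x_k)>0\big)\le\frac12+C\sqrt{d/n}.$$

*Proof.* Let $s_{ri}$ be the initial gates, $z_r=w_r(0)^\top x_k$, and $\psi(z,\Delta)=(z+\Delta)_+-(z-\Delta)_+$. By (1), the output at $x_k$ is
$$F=\frac1{\sqrt m}\sum_{r\le m/2}\psi\Big(z_r,\ \frac{\eta_1}{\sqrt m}\sum_is_{ri}G_{ik}y_i\Big).$$
The function $\psi(z,\cdot)$ is nondecreasing, with slope in $[1,2]$ when $z>0$. Let $M_i=\sum_{r\le m/2}s_{rk}s_{ri}$, and let $F_0$ be $F$ with $y_k$ replaced by $0$. Then $|F-F_0|\le h:=2\eta_1M_k/m$.

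Condition on $X$ and $W(0)$. We have $\mathbb P(y_kF_0>0)\le1/2$, which settles the case $M_k=0$. Otherwise it remains to bound $\mathbb P(|F_0|\le h)$. Let
$$\mathcal A=\{i\ne k:\ M_i\ge M_k/2,\ |G_{ik}|\ge1/(2\sqrt d)\}.$$
For $i\in\mathcal A$, switching $y_i\operatorname{sign}G_{ik}$ from $-1$ to $1$ raises $F_0$ by at least $h/(4\sqrt d)$. Fix the labels outside $\mathcal A$. The sign patterns on $\mathcal A$ with $|F_0|\le h$ then contain no chain of more than $8\sqrt d+1$ elements, so they form a union of at most that many antichains. By Sperner's theorem their probability is at most $(8\sqrt d+1)/\sqrt{|\mathcal A|}$.

Replacing $x_i$ by $-x_i$ turns $M_i$ into $M_k-M_i$ and preserves $|G_{ik}|$. Hence, given $x_k$ and $W(0)$, each $i\neq k$ belongs to $\mathcal A$ independently, with probability at least $\frac12\mathbb P(|G_{ik}|\ge1/(2\sqrt d))\ge c$. Thus $|\mathcal A|\gtrsim n$ outside an event of probability $e^{-\Omega(n)}$. ∎

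Theorem 3 also covers the hinge and logistic losses, whose first step is the same up to a factor. In the other direction, three steps still suffice.

**Theorem 4** (Three steps suffice). *Let $1<\kappa<2$, $B\ge1$ and $md/n\to\infty$. With the schedule (7), $\|v_3\|^2/n\to0$ in probability.*

*Proof.* See Appendix (Section VIII). ∎

*Remark 3.* The ratio $md/n$ may diverge arbitrarily slowly. So for each $\varepsilon>0$ there is $C_\varepsilon$ such that, for $md\ge C_\varepsilon n$ and $d$ large, the loss is at most $\varepsilon$ with probability at least $1-\varepsilon$. At most $\varepsilon n$ points are then misclassified.

## IV. Final Remarks

Matching the learning rates to the NTK clusters lets a ReLU network of nearly minimal size memorize polynomially many random points in a bounded number of steps. In the kernel regime, $T(\kappa)$ is the exact number of steps needed for the loss to vanish.

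The results have some limits. We assume a paired initialization and a fixed output layer, and we exclude even integers $\kappa$, where a cluster merges with the bulk. At the standard scale and nearly minimal width, our positive result covers $\kappa<2$ and the mean squared error, and we do not rule out two steps.

## V. Appendix: Growth of $T(\kappa)$

List the even elements of $\mathcal J$ in decreasing order as $j_0,j_1,\dots$, so that $2r<\kappa-j_r<2r+2$. Let $A_r=\sum_{s<r}(r-s)\tau_{j_s}\ge r^2$. By (5), uniformly in $\kappa$ as $r\to\infty$,
$$A_{r+1}-2A_r+A_{r-1}=\tau_{j_r}=2+\Big\lfloor\frac{4A_r}{\kappa-j_r}\Big\rfloor=(2+o(1))\frac{A_r}r .$$
The second difference of $e^{b\sqrt r}$ is $(b^2/4+o(1))e^{b\sqrt r}/r$. Induction on the values and first differences shows that $A_r$ is eventually bounded above by a multiple of $e^{b\sqrt r}$ if $b^2>8$, and below by one if $b^2<8$. Thus $\log A_r\sim\sqrt{8r}$. The last index is $r\sim\kappa/2$, and $\tau_1\le2+2\sum_r\tau_{j_r}$. Hence $\log T(\kappa)\sim2\sqrt\kappa$.

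## VI. Appendix: Proof of Proposition 2

**The coefficients (3).** The recurrence
$$(2j+d-2)\,tQ_j=(j+d-2)Q_{j+1}+jQ_{j-1}$$
shows that $t^q$ is a convex combination of the $Q_j$ with $j\le q$ and $j\equiv q \pmod 2$. For fixed $q$, the weight of $Q_q$ is $1-O(1/d)$. For all $q\ge2j+2$, the weight of $Q_j$ is at most $N_j\mathbb E|G_{12}|^{2j+2}=O(1/d)$. Together with $\mu_0=\mathbb EK(G_{12})$ and $c_2=1/(2\pi)$, this gives (3).

**High degrees.** We use [17, Theorem 5.62]. If $\xi_1,\dots,\xi_n$ are independent isotropic vectors of norm $\sqrt N$ in $\mathbb R^N$, with $N\ge n$, then the matrix $\Gamma=(\xi_i^\top\xi_k/N)$ satisfies
$$\mathbb E\|\Gamma-I\|\lesssim\Big(\log n\ \mathbb E\max_i\sum_{k\ne i}\Gamma_{ik}^2\Big)^{1/2}.$$
For fixed $j$, the recurrence gives $|Q_j(t)|\lesssim(|t|+d^{-1/2})^j$. Also $\mathbb E\max_{i\ne k}|G_{ik}|^{2j}\lesssim(\log n/d)^j$. So for each $\kappa<j\le2\kappa+1$, the matrix $(Q_j(G_{ik}))$ is w.h.p. within $d^{-c}$ of $I$.

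By orthogonality, the off-diagonal part contributed by all degrees $j>2\kappa+1$ has expected squared Frobenius norm $O(n^2/d^{2\kappa+1})$. Hence, w.h.p. and in operator norm,
$$H^\infty=\Phi\Phi^\top+\gamma I+O(d^{-c}).\tag{8}$$
Here $\Phi$ has rows $\phi(x_i)=(\sqrt{\mu_j}\,Y_j(x_i))_{j\in\{0\}\cup\mathcal J}$. It has $o(n)$ columns, and $\|\phi(x)\|^2\le1/2$.

**A sampling bound.** Let $\hat A$ be the average of $M$ i.i.d. positive semidefinite matrices of size at most $n$, norm at most $R$ and mean $A$. Let $s\ge0$ satisfy $s':=s+\lambda_{\min}(A)\gtrsim R\log n/M$. After conjugation by $(A+sI)^{-1/2}$, each matrix has norm at most $R/s'$ and second moment at most $(R/s')I$. The matrix Bernstein inequality [18] then gives, w.h.p.,
$$-\epsilon(A+sI)\preceq\hat A-A\preceq\epsilon(A+sI),\qquad\epsilon=C\sqrt{\frac{R\log n}{Ms'}}.\tag{9}$$
In particular, $|\lambda_i(\hat A)-\lambda_i(A)|\le\epsilon(\lambda_i(A)+s)$ for all $i$.

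**Sampling the inputs.** Apply (9) to $\hat A=\Phi^\top\Phi$, with $M=R=n$ and $s=\Lambda_j$. The mean is $A=\operatorname{diag}(\Lambda_lI_{N_l})$, so $N_j$ eigenvalues lie within $O(\sqrt{\Lambda_j\log n})$ of $\Lambda_j$. With (8), this proves items 1 and 2 for $H^\infty$.

**Sampling the neurons.** The covariance estimate for sub-Gaussian rows [17, Theorem 5.39] gives, w.h.p.,
$$\|X^\top X-\alpha I\|\lesssim\sqrt\alpha,\qquad\text{hence}\qquad\|G\|\lesssim\alpha.\tag{10}$$
Given $X$, apply (9) to $\hat A=H$ and $A=H^\infty\succeq(\gamma/2)I$, with $M=m/2$ and $R=\|G\|$. Taking $s=0$ shows that the bulk eigenvalues move by $O(\delta)$. Taking $s=\Lambda_j$ shows that
$$|\lambda_i(H)-\lambda_i(H^\infty)|\lesssim\delta\sqrt{\Lambda_j}\quad\text{on cluster }j.\tag{11}$$
Items 1 and 2 follow.

**Item 3.** Write $H=JJ^\top$, where $J$ has rows $g_k=m^{-1/2}(a_rs_{rk}x_k)_{r\le m}$ of norm at most $1$. The eigenvalue $\lambda_*$ is the $(d+1)$-th largest of $J^\top J$, at distance $\gtrsim\alpha$ from the others. Let $q$ be its unit eigenvector, so that $u_*=Jq/\sqrt{\lambda_*}$.

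Let $q'$ be a $(d+1)$-th unit eigenvector of $C_k=J^\top J-g_kg_k^\top$, chosen independently of $x_k$. By Weyl's inequality, the other eigenvalues of $C_k$ are at distance $\gtrsim\alpha$ from $\lambda_*$. Since $(\lambda_*I-C_k)q=(g_k^\top q)g_k$, the component of $q$ orthogonal to $q'$ has norm $O(|g_k^\top q|/\alpha)$. Therefore
$$|g_k^\top q|\le2|g_k^\top q'|\le2\|Q'x_k\|,$$
where $Q'$ is $q'$ viewed as an $m\times d$ matrix.

The function $x\mapsto\|Q'x\|$ is $1$-Lipschitz with mean at most $d^{-1/2}$. By concentration on the sphere, $\|Q'x_k\|^2\lesssim\log n/d$ with probability at least $1-n^{-2}$. Dividing by $\lambda_*\asymp n/d$ and taking a union bound over $k$ proves item 3. ∎

## VII. Appendix: Proof of Proposition 3

Fix $j\in\mathcal J$. Write $N=N_j$ and $\xi_i=Y_j(x_i)$, and let
$$Z=\sum_iZ_i,\qquad Z_i=\frac{\xi_i\xi_i^\top-I}{\sqrt{nN}}.$$

**The spectrum of $Z$ is asymptotically semicircular.** Fix $z$ with $\operatorname{Im}z>0$. Constants in this step may depend on $z$. Let $R=(Z-z)^{-1}$, $R_i=(Z-Z_i-z)^{-1}$ and $s=\operatorname{tr}R/N$. The trace norm of $Z_i$ is at most $2\sqrt{N/n}=o(1)$. So $\operatorname{tr}R-\operatorname{tr}R_i=O(\sqrt{N/n})$, and the Efron–Stein inequality gives $\operatorname{Var}s=O(1/N)$.

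The resolvent identity gives $N(1+zs)=\sum_i\operatorname{tr}(Z_iR)$ and
$$\operatorname{tr}(Z_iR)=\operatorname{tr}(Z_iR_i)-\frac{(\xi_i^\top R_i\xi_i)^2+O(N)}{nN}+O\big((N/n)^{3/2}\big).$$
The first term on the right has mean zero. For the second, note that
$$\|Y_j(x)-Y_j(x')\|^2=2N\big(1-Q_j(x^\top x')\big)\lesssim N\|x-x'\|^2.$$
Thus $x\mapsto Y_j(x)^\top R_iY_j(x)$ is $O(N)$-Lipschitz, with mean $\operatorname{tr}R_i$. By the Poincaré inequality on the sphere, its variance is $O(N^2/d)$.

Summing over $i$ and dividing by $N$ yields $1+z\,\mathbb Es+(\mathbb Es)^2\to0$. Since $\operatorname{Im}s>0$, $s$ converges in probability to the Stieltjes transform of the semicircle law. That law has a bounded density. Hence, for each fixed $\theta>0$, w.h.p. every interval of length $\theta$ contains at most $C\theta N$ eigenvalues of $Z$.

**Transfer to $H$.** The diagonal block of degree $j$ in $\Phi^\top\Phi$ is $\Lambda_jI+\mu_j\sqrt{nN}\,Z$, and $\mu_j\sqrt{nN}\asymp\sqrt{\Lambda_j}$.

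Delete from $\Phi^\top\Phi$ the $o(N)$ rows and columns of degree less than $j$. By interlacing, the number of eigenvalues in any interval changes by $o(N)$. By (9), the remaining matrix is within $O(\sqrt{\Lambda_j\log n})$ of $\operatorname{diag}(\Lambda_lI_{N_l})_{l\ge j}$.

We now use the following bound [19]. If the two diagonal blocks of a symmetric matrix have spectra at distance $g$, removing the off-diagonal block $E$ moves each eigenvalue by at most $\|E\|^2/g$. Decoupling the block of degree $j$ therefore costs $O(\log n)$. Passing to $H$ through (8) and (11) costs a further $o(\sqrt{\Lambda_j})$.

Write $T=T(\kappa)$. For $\theta$ small enough, we conclude that w.h.p. every interval of length $2\theta\sqrt{\Lambda_j}$ contains fewer than $N'=\lfloor N/(2T+1)\rfloor$ eigenvalues of cluster $j$.

**The labels.** Split cluster $j$ into $2T+1$ consecutive groups of at least $N'$ eigenvalues. Each such interval meets at most two groups. So one whole group is at distance at least $\theta\sqrt{\Lambda_j}$ from $\Xi$.

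If $\Pi$ is the spectral projector of a group, then $y^\top\Pi y$ has mean $\operatorname{rank}\Pi$ and variance at most $2\operatorname{rank}\Pi$. So w.h.p. $y^\top\Pi y\ge N'/2$ for all the groups. Decreasing $\theta$ if necessary gives the claim. ∎

## VIII. Appendix: Proof of Theorem 4

Here $\rho\to0$ and $\alpha\log n=o(d)$. We compare GD with *ideal* iterates, whose pairs of neurons are independent given the data. Let $P_t=\sum_{s\le t}\eta_sp_{s-1}(H^\infty)$ and
$$w_r^\circ(t)=w_r(0)+\frac{a_r}{\sqrt m}X^\top S_rP_ty,\qquad v_t^\circ=H^\infty P_ty-y=-p_t(H^\infty)y .$$
Set $\omega_1=\omega_2=1/\alpha$ and $\omega_3=1$. We work on the event, which holds w.h.p., that $X$ satisfies (8), (10), Proposition 2 for $H^\infty$, and $\max_{i\ne k}G_{ik}^2\lesssim\log n/d$.

**Step 1: bounds on the ideal iterates.** We claim that
$$\|P_t\|\lesssim\omega_t,\qquad\|P_tG\|_F^2\lesssim n\omega_t.\tag{12}$$
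The first bound follows from $\|H^\infty\|\lesssim\alpha$. For $t\le2$, the second follows from $\|G\|_F^2\lesssim d\alpha^2$.

For $t=3$, (8) gives $H^\infty=G/4+\mu_0\mathbf 1\mathbf 1^\top+O(1)$, so
$$(I-\eta_1H^\infty)G=(I-G/\alpha)G-\eta_1\mu_0\mathbf 1\mathbf 1^\top G+O(1/\alpha)\,G .$$
By (10), the three terms have Frobenius norms $O(\sqrt n)$, $O(\alpha)$ and $O(\sqrt d)$, all of which are $O(\sqrt n)$. Since $P_3=P_2+4(I-\eta_1H^\infty)^2$, (12) follows.

For $t\le2$, each coordinate of $H^\infty P_ty$ is a Rademacher sum of variance $O(1/\alpha)$. Hence $\|v_t^\circ\|_\infty\le2$ w.h.p. Moreover, by Proposition 2,
$$\mathbb E_y\|v_3^\circ\|^2=\operatorname{tr}p_3(H^\infty)^2\lesssim nd^{-2c}+d\log^2n+\alpha^2=o(n).\tag{13}$$

**Step 2: the output at the ideal weights.** We show that, in expectation over $y$ and $W(0)$,
$$\mathbb E\sum_k\big(f(W^\circ(t),x_k)-(H^\infty P_ty)_k\big)^2\lesssim\sqrt\rho\;n\omega_t^2.\tag{14}$$
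Fix $k$. For an initial weight $w$ with gate matrix $S$, let
$$z=w^\top x_k,\qquad b=m^{-1/2}P_tSGe_k,\qquad\Delta=b^\top y.$$
Since $\|Ge_k\|^2\le\|G\|$, we have $\|b\|^2\lesssim\rho\omega_t^2$. Given $w$, Hoeffding's inequality gives
$$\mathbb P_y(|z|\le2|\Delta|)\le2\exp\big(-cz^2/(\rho\omega_t^2)\big).\tag{15}$$
The density of $z$ is at most $1$, so $\mathbb P(|z|\le|\Delta|)\lesssim\sqrt\rho\,\omega_t$.

The pair initialized at $w$ contributes $m^{-1/2}\psi(z,\Delta)$ to the output, where $\psi$ is as in Theorem 3 and $|\psi|\le2|\Delta|$. Given $y$, the pairs are independent. The expected conditional variance of the output is therefore $O(\rho\omega_t^2)$. Its conditional mean is
$$(H^\infty P_ty)_k+\frac{\sqrt m}2\big(F(y)-F(-y)\big),\qquad F(y)=\mathbb E_w\big[(z+\Delta)_+-z_+-\Delta\,\mathbb I\{z>0\}\big].$$

The function $F$ is convex. It has a subgradient $\nabla F=\mathbb E_w[\chi b]$ with $|\chi|\le\mathbb I\{|z|\le|\Delta|\}$. The Efron–Stein inequality and convexity give $\operatorname{Var}F\le2\mathbb E\|\nabla F\|^2$. Since $F(y)$ and $F(-y)$ have the same law, the Cauchy–Schwarz inequality yields
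$$m\,\mathbb E\big(F(y)-F(-y)\big)^2\lesssim\sqrt\rho\,\omega_t\,\|m\,\mathbb E_wbb^\top\|.$$

With $D=\operatorname{diag}(Ge_k)$ and $\arcsin$ applied entrywise,
$$m\,\mathbb E_wbb^\top=P_tD\Big(\frac14\mathbf 1\mathbf 1^\top+\frac1{2\pi}\arcsin G\Big)DP_t .$$
By Schur's product theorem, $\arcsin G$ is positive semidefinite, with norm at most $\frac\pi2\|G\|$. Also $\|D-e_ke_k^\top\|^2\lesssim\log n/d$. Hence $\|D(\arcsin G)D\|\lesssim1+\alpha\log n/d\lesssim1$, and
$$\|m\,\mathbb E_wbb^\top\|\lesssim\|P_tGe_k\|^2+\omega_t^2.$$
Summing over $k$ and using (12) proves (14).

**Step 3: comparison with GD.** Let $\epsilon_t=\|W(t)-W^\circ(t)\|_F$, so that $\epsilon_1=0$. The output vector is $\|X\|$-Lipschitz in $W$. From (14) and (1) we get
$$\|v_t-v_t^\circ\|\le C\sqrt\alpha\,\epsilon_t+o_P(\sqrt n\,\omega_t),\qquad\epsilon_{t+1}\le\epsilon_t+\eta_{t+1}\big(C\sqrt\alpha\,\|v_t-v_t^\circ\|+\Gamma_t\big).\tag{16}$$
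Here $\Gamma_t^2=\frac1m\sum_r\|X^\top(S_r(t)-S_r)v_t^\circ\|^2$ measures the effect of the changed gates. Step 4 shows that, w.h.p.,
$$\Gamma_t^2\le o_P(d)+C\alpha^2\epsilon_t^2\qquad(t=1,2).\tag{17}$$
Using $n=\alpha d$, the bounds (16) and (17) give in turn
$$\epsilon_2=o_P(\sqrt d/\alpha),\qquad\|v_2-v_2^\circ\|=o_P(\sqrt n/\alpha),\qquad\epsilon_3=o_P(\sqrt d),\qquad\|v_3-v_3^\circ\|=o_P(\sqrt n).$$
With (13), this proves the theorem.

**Step 4: proof of (17).** Let $z_{ri}=w_r(0)^\top x_i$ and $D_r=\operatorname{diag}\big((1+\alpha|z_{ri}|)^{-1}\big)_{i\le n}$. We first show that, for each $r$, $\|D_rX\|\le C$ with probability $1-e^{-\Omega(d)}$ over $X$ and $w_r(0)$.

We may fix $w=w_r(0)$ with $\|w\|^2\ge d/2$. The $z_{ri}$ are then i.i.d. with bounded density. So $\|D_r\|_F^2$ has mean $O(n/\alpha)=O(d)$, and by Chernoff's bound it is $O(d)$ with the required probability. Along $w$, we have $\|D_rXw\|^2/\|w\|^2\le2n/(\alpha^2d)\lesssim1$.

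For a unit vector $e\perp w$, given the $z_{ri}$, the variables $d(x_i^\top e)^2$ are independent and uniformly sub-exponential. Bernstein's inequality and a $1/2$-net then give $\sup_e\|D_rXe\|^2\lesssim1+\|D_r\|_F^2/d\lesssim1$, as claimed.

By Markov's inequality, the neurons violating this bound form w.h.p. an exponentially small fraction. Each has $\|X^\top(S_r(t)-S_r)v_t^\circ\|^2\lesssim\alpha n$, so together they contribute $o(1)$ to $\Gamma_t^2$. Let $I_r$ be the set of changed gates of neuron $r$. Since $\|v_t^\circ\|_\infty\le2$,
$$\Gamma_t^2\lesssim o(1)+\frac1m\sum_r\sum_{i\in I_r}(1+\alpha|z_{ri}|)^2 .$$

Write $\Delta_{ri}=(w_r^\circ(t)-w_r(0))^\top x_i$ and $E_{ri}=(w_r(t)-w_r^\circ(t))^\top x_i$. A changed gate has $|z_{ri}|\le|\Delta_{ri}|+|E_{ri}|$, so it falls in one of three cases.

- *Case $|z_{ri}|\le2|\Delta_{ri}|$.* By (15), these terms have total expectation at most $Cn\int(1+\alpha|z|)^2e^{-c\alpha^2z^2/\rho}\,dz\lesssim d\sqrt\rho$.
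- *Case $\alpha|z_{ri}|\le\sqrt\rho$.* These terms also have total expectation $O(d\sqrt\rho)$.
- *Case $\sqrt\rho<\alpha|z_{ri}|\le2\alpha|E_{ri}|$.* Here $1+\alpha|z_{ri}|\le4\alpha|E_{ri}|/\sqrt\rho$. The total is at most $16\alpha^2\|X\|^2\epsilon_t^2/(\rho m)\lesssim\alpha^2\epsilon_t^2$, because $\rho m=\alpha$.

Since $\rho\to0$, this proves (17). ∎
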